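# A Sharp Window Length for Minimax Approximation of Representation Coefficients at High Sobolev Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Representation coefficients of an analog signal are often computed from its filtered samples. For inputs in the Sobolev space of order $r$, the minimax solution uses the entire past and future of the sample sequence. We determine how much of this sequence is needed as $r\to\infty$. We assume a fixed sampling interval $T<\pi$, real and exponentially decaying sampling and analysis functions, a prefilter with no zeros in the Nyquist band, and a nonzero minimax error.

The threshold is $(2/\pi^2)\,r\log r$ samples on each side. If the look-ahead falls short of it by much more than $r$, then every method, linear or not, loses an unbounded factor. For a single coefficient we find the limiting loss throughout the transition, in closed form. For the $l_2$ error of the whole coefficient sequence and large $r$, we construct a filter with $(4/\pi^2)\,r\log r+O(r)$ taps whose worst-case error over the Sobolev ball equals the unrestricted minimax error exactly.

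## I. Introduction

Wavelet and Gabor analysis call for inner products of a continuous-time signal with known functions, whereas an acquisition device delivers only samples of a filtered version of the signal. Dvorkind, Kirshner, Eldar and Porat [1] proposed to close this gap by a minimax criterion, in the tradition of optimal recovery [2]. They express smoothness by a Sobolev norm of any order $r$. In the shift invariant case, their solution is a digital filter.

In general this filter is infinitely long and noncausal. An implementation can wait for only finitely many future samples, and often stores only finitely many past ones. Our problem is to find how short this window can be before the minimax performance is lost.

For a fixed signal model, much is known about such constraints. Estimation with a prescribed lag goes back to Wiener [3]. Causal recovery from generalized samples is treated in [4], and optimal reconstruction with finite preview in [5]. Worst-case optimal causal spline filters are found in [6], in closed form for cubic splines and numerically for higher orders. It is also known that the worst-case error of a smoother may stop decreasing at a finite lag [7]. The efficiency of local approximations at fixed smoothness is studied in [8], [9]. Sharp rates for finite windows of oversampled bandlimited signals, where the unrestricted error is zero, appear in [10]. To our knowledge, none of these works determines how the required window depends on the smoothness order.

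A natural guess is that $O(r)$ samples suffice, since the taps of the minimax filter decay on that scale. We show that this guess is false. Our results hold as $r\to\infty$, under the assumptions in the abstract, which are made precise in Section III.

First, we approximate one coefficient from $M$ past and $N$ future samples, and find the limit of the factor by which the minimax error grows. In the generic case this factor is

$$\exp\left(\kappa r e^{-\pi^2N/(2r)}+\kappa r e^{-\pi^2M/(2r)}\right)+o(1),$$

as long as the exponent stays bounded. Thus the efficiency is a product of two Gumbel distribution functions. The constant $\kappa$ is explicit and depends only on $T$, so the law is the same for different devices and analysis functions.

Second, we prove a lower bound with the same threshold for the $l_2$ error of the whole coefficient sequence. It applies to nonlinear and time-varying methods with unlimited memory.

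Third, for that criterion, we match the lower bound by a finite impulse response (FIR) filter that is exactly minimax.

Several ideas are borrowed. The order $r\log r$ has a precedent in the theory of fast decreasing polynomials [11], where it is the degree needed to imitate the decay of $e^{-r|t|}$. Treating a finite window as the intersection of two half-lines is standard in prediction theory [12]. The description of the Hankel transform spaces in Appendix III goes back to de Branges [13]; see also [14]. The lower bound for sequences starts from the usual Hankel operator argument for causal approximation [15].

Section II fixes notation, and Section III states the problem. Section IV analyzes the minimax filter near the Nyquist frequency. Sections V and VI treat a single coefficient and the coefficient sequence, respectively. Section VII applies the results to the devices considered in [1].

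## II. Mathematical Preliminaries

We write $\mathbf X^F(\omega)=\int\mathbf x(t)e^{-i\omega t}dt$ and $\operatorname{per}[F](\omega)=\sum_kF(\omega+2\pi k)$. Signals may be complex. The letters $c,C$, without an index in brackets, denote positive constants independent of $r$.

The Sobolev norm of [1] has square $\sum_{k\le r}\|\mathbf x^{(k)}\|_{L_2}^2$. We rescale time so that the sampling interval $T$ becomes one. Up to a factor that cancels in all our results, the norm is then

$$\|\mathbf x\|^2=\frac1{2\pi}\int|\mathbf X^F|^2v\,d\omega,\qquad v(\omega)=\frac{\sum_{k=0}^r(\omega/T)^{2k}}{\sum_{k=0}^r(\pi/T)^{2k}}.\tag{1}$$

Let $R$ be a smooth, positive, even and $2\pi$-periodic function, and put $\langle F,G\rangle_R=\frac1{2\pi}\int_{-\pi}^{\pi}\overline FGR\,d\omega$. Its spectral factor $Q$ satisfies $|Q|^2=R$ and $Q(-\omega)=\overline{Q(\omega)}$ on the real line. Both $Q$ and $1/Q$ are periodic, bounded and analytic in the upper half-plane, and continuous up to the axis. We take $Q(\pi+iy)>0$ for $y>0$.

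Each of the two systems

$$u_m=e^{-im\omega}/Q,\qquad u'_n=e^{in\omega}/\overline Q\tag{2}$$

is orthonormal for $\langle\cdot,\cdot\rangle_R$. Let $G=\sum_mg[m]e^{-im\omega}$ with $g\in l_2$. Multiplication by $Q$ maps the Hardy space of the circle onto itself. Therefore $g[m]=0$ for all $m>N$ if and only if $G\perp u_m$ for all $m>N$. Likewise, $g[m]=0$ for all $m<-M$ if and only if $G\perp u'_n$ for all $n>M$.

## III. Problem Formulation

The samples and the desired coefficients are

$$c[n]=\int\mathbf s(t-n)\mathbf x(t)\,dt,\qquad q[n]=\int\mathbf w(t-n)\mathbf x(t)\,dt.\tag{3}$$

We allow $\mathbf s$ and $\mathbf w$ to be finite measures, so that ideal sampling is included.

A *method with window $(M,N)$*, where $0\le M,N\le\infty$, computes each output $d[n]$ as an arbitrary function of the samples $c[m]$ with $n-M\le m\le n+N$. This function may depend on $n$. Taking the infimum over all such methods, we define

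$$\varepsilon_r(M,N)=\inf\sup_{\|\mathbf x\|\le1}|q[0]-d[0]|,\qquad E_r(M,N)=\inf\sup_{\|\mathbf x\|\le1}\|q-d\|_{l_2}.\tag{4}$$

The worst case is taken over the whole Sobolev ball, as in [1, (33)], rather than for one given sample sequence.

Write $A=\mathbf S^F$, $B=\mathbf W^F$ and $f=B/A$. Throughout the paper, $T,\mathbf s,\mathbf w$ are fixed and satisfy the following assumptions.

- **(A1)** $0<T<\pi$. Both $\mathbf s$ and $\mathbf w$ are real, and $\int e^{b|t|}(|\mathbf s|+|\mathbf w|)\,dt<\infty$ for some $b>0$.
- **(A2)** $A$ has no zeros in $[-\pi,\pi]$. We scale $\mathbf s$ so that $|A(\pi)|=1$.
- **(A3)** The meromorphic function $f$ is not $2\pi$-periodic.

If (A3) fails, then $f$ itself defines a digital filter with zero error. This is the exact case of [1, Theorem 1]. Under (A3), there are an integer $p\ge0$ and a number $\beta\ne0$ such that

$$D(z):=f(\pi+z)-f(-\pi+z)=\beta z^p+O(z^{p+1}).\tag{5}$$

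The generic case is $p=0$, which means that $f(\pi)$ is not real.

Define

$$R=\operatorname{per}\left[\frac{|A|^2}v\right],\qquad G_*=\frac1R\operatorname{per}\left[\frac{B\overline A}v\right],\qquad\Psi=\operatorname{per}\left[\frac{|B-G_*A|^2}v\right].\tag{6}$$

The functions $R>0$ and $\Psi\ge0$ are even and real analytic. From now on, $Q$ is the spectral factor of this $R$.

We associate $G=\sum g[m]e^{-im\omega}$ with the filter $d[n]=\sum_mg[m]c[n+m]$. Then $G_*$ is the order $r$ version of the minimax filter [1, (41)]. For every periodic $G$,

$$\operatorname{per}\big[|B-GA|^2/v\big]=\Psi+|G-G_*|^2R.\tag{7}$$

*Proposition 1:* We have

$$\varepsilon_r(M,N)^2=\frac1{2\pi}\int_{-\pi}^\pi\Psi\,d\omega+\min_G\|G-G_*\|_R^2,\tag{8}$$

where the minimum is over $g\in l_2$ supported in $[-M,N]$. Furthermore, $E_r(\infty,\infty)^2=\max\Psi$, and a real filter $G$ attains this value if

$$|G-G_*|^2R\le\max\Psi-\Psi\quad\text{at every frequency}.\tag{9}$$

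*Proof:* The minimax error for one functional is its distance, in the dual norm, from the span of the observed functionals ([2]; see also [1, (52)]). Together with (7), this gives (8).

For a real filter, the transform of $q-d$ is $\operatorname{per}[\overline{(B-GA)}\,\mathbf X^F]$. By the Cauchy–Schwarz inequality, its squared worst-case error is at most the supremum of (7).

Conversely, let $\mathbf X^F=\varphi\,(B-G_*A)/v$ with $\varphi$ periodic. The samples of $\pm\mathbf x$ vanish, while $\|\mathbf x\|^2=\frac1{2\pi}\int_{-\pi}^{\pi}|\varphi|^2\Psi$ and $\|q\|^2=\frac1{2\pi}\int_{-\pi}^{\pi}|\varphi|^2\Psi^2$. Concentrating $\varphi$ near a maximum of $\Psi$ gives the matching lower bound. □

## IV. Behavior Near the Nyquist Frequency

For large $r$, the error comes from frequencies within $O(1/r)$ of $\pi$. The relevant scales are

$$a=\frac{\pi^2}{2r},\qquad X_m=\kappa re^{-am},\qquad\kappa=\frac4{\pi^2}\cos\frac T2\,\exp\int_T^\pi\frac{(\pi-\omega)\tan(\omega/2)}{2\omega}\,d\omega,\tag{10}$$

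with $X_\infty=0$. If $m=(2/\pi^2)\,r(\log r+\lambda)$, then $X_m=\kappa e^{-\lambda}$.

For a $2\pi$-periodic function $F$, write $F^\flat(\sigma)=F(\pi+a\sigma)$. Given $\eta>0$, let

$$\Omega=\{\sigma:|\Im\sigma|\le\eta(1+|\Re\sigma|)\},\qquad\Omega_r=\Omega\cap\{|\Re\sigma|\le\pi/a\}.$$

Let $\mathcal C$ be the upper edge of $\Omega$, oriented from left to right.

We call a periodic function $F$, depending on $r$, *tame* if $F^\flat$ is analytic near $\Omega_r$ and $|F^\flat(\sigma)|\le C(1+|\sigma|)^C$ on the upper and lower edges of $\Omega_r$. If $F(\omega)$ is tame, then so is $F(-\omega)$.

*Lemma 1:* There are $\eta\in(0,1/4]$ and a trigonometric polynomial $P$, both independent of $r$, such that $1/R$ and $F_0=a^{-p}(G_*-P)$ are tame for large $r$. Locally uniformly on $\Omega$,

$$\frac1{R^\flat(\sigma)}\to\frac1{2\cosh\pi\sigma},\qquad F_0^\flat(\sigma)\to\frac{\beta\sigma^p}{1+e^{2\pi\sigma}}.\tag{11}$$

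Locally uniformly on the real line, together with all derivatives,

$$a^{-2p}\Psi^\flat(\sigma)\to\frac{|\beta|^2\sigma^{2p}}{2\cosh\pi\sigma}.\tag{12}$$

Finally, $a^{-2p}\Psi^\flat(\sigma)\le Ce^{-c|\sigma|}$ for real $|\sigma|\le\pi/a$.

*Proof:* See Appendix I. □

We fix this $\eta$. The next lemma is the source of the factor $\log r$.

*Lemma 2:* Let $Z_r(\sigma)=(\kappa r)^{i\sigma}Q^\flat(\sigma)$. For $\Im\sigma>0$,

$$Z_r(\sigma)\to Z(\sigma):=\frac{\sqrt{2\pi}}{\Gamma(\frac12-i\sigma)}.$$

On $\mathcal C\cap\Omega_r$ we have $|Z_r(\sigma)|\le\exp(C|\sigma|-\Im\sigma\,\log|\sigma|)$.

*Proof:* See Appendix II. □

*Lemma 3:* Let $F$ be tame, let $\nu\in\{1,2\}$, and fix $\bar X\ge1$. For integers $m$ with $x:=(\kappa r)^\nu e^{-am}\le\bar X$, put

$$I_m=\frac{(-1)^m}{2\pi a}\int_{-\pi}^\pi FQ^\nu e^{im\omega}d\omega.$$

Then $|I_m|\le Cx^\eta$. If in addition $F^\flat\to F_\infty$ pointwise on $\mathcal C$, then, uniformly in these $m$,

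$$I_m=\frac1{2\pi}\int_{\mathcal C}F_\infty Z^\nu x^{-i\sigma}d\sigma+o(1)\,x^\eta.\tag{13}$$

*Proof:* Integrate over $[0,2\pi]$ and move the path to $\pi+a(\mathcal C\cap\Omega_r)$. The vertical sides cancel by periodicity, so

$$I_m=\frac1{2\pi}\int_{\mathcal C\cap\Omega_r}F^\flat Z_r^\nu x^{-i\sigma}d\sigma.$$

On $\mathcal C$ we have $\Im\sigma\ge\max(\eta,\eta|\sigma|/2)$, and hence $|x^{-i\sigma}|\le x^\eta\bar X^{\Im\sigma}$. By Lemma 2, $|F^\flat Z_r^\nu|\bar X^{\Im\sigma}$ has an integrable majorant independent of $r$. This gives the bound, and dominated convergence gives (13). □

We apply the lemma to the inner products that determine (8). Let

$$h[m]=\langle u_m,G_*\rangle_R,\qquad h'[n]=\langle u'_n,G_*\rangle_R,$$

$$\phi_p(x)=\sum_{k\ge0}\frac{(k+\frac12)^px^k}{k!},\qquad\delta=-\frac{i^{p+1}\beta\,a^{p+1/2}}{\sqrt{2\pi}}.$$

*Corollary 1:* Uniformly for bounded $X_m$ and $X_n$,

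$$(-1)^mh[m]=\delta\sqrt a\,\big(\sqrt{X_m}\,\phi_p(X_m)+o(1)X_m^\eta\big),\tag{14}$$

$$(-1)^nh'[n]=(-1)^{p+1}\delta\sqrt a\,\big(\sqrt{X_n}\,\phi_p(X_n)+o(1)X_n^\eta\big),\tag{15}$$

$$(-1)^{m+n}\langle u_m,u'_n\rangle_R=a\big(\sqrt{X_mX_n}\,J_0(2\sqrt{X_mX_n})+o(1)(X_mX_n)^\eta\big),\tag{16}$$

where $J_0$ is the Bessel function of order zero.

*Proof:* For large $r$, both $m$ and $n$ exceed the degree of $P$, so $P\perp u_m,u'_n$. Use Lemma 3 with $(F,\nu)$ equal to $(F_0(\omega),1)$, $(F_0(-\omega),1)$ and $(1/R,2)$, taking the index $m+n$ in the last case.

Close $\mathcal C$ along the lines $\Im\sigma=l$, with integers $l\to\infty$. By Stirling's formula their contribution tends to zero. The poles are at $\sigma=i(k+\frac12)$, $k\ge0$, where $Z=\sqrt{2\pi}/k!$ and $x^{-i\sigma}=x^{k+1/2}$.

At these points the functions $1/(1+e^{2\pi\sigma})$, $1/(1+e^{-2\pi\sigma})$ and $1/(2\cosh\pi\sigma)$ have residues $-1/(2\pi)$, $1/(2\pi)$ and $(-1)^k/(2\pi i)$, respectively. Summing the residues gives (14)–(16). □

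## V. Approximating a Single Coefficient

Let $\mu_p=\int_{\mathbb R}\sigma^{2p}(2\cosh\pi\sigma)^{-1}d\sigma$, so that $\mu_0=1/2$ and $\mu_1=1/8$.

*Theorem 1:* Assume (A1)–(A3). Let $M$ and $N$, possibly infinite, depend on $r$ in such a way that $X_N\to X<\infty$ and $X_M\to Y<\infty$. Then

$$\lim_{r\to\infty}\frac{\varepsilon_r(M,N)}{\varepsilon_r(\infty,\infty)}=\Lambda_p(X,Y),$$

where

$$\Lambda_p(X,Y)^2=\frac1{\mu_p}\int_{\mathbb R}\left|\frac{\partial^p}{\partial\tau^p}\exp\big(Xe^\tau+Ye^{-\tau}+i\sigma\tau\big)\Big|_{\tau=0}\right|^2\frac{d\sigma}{2\cosh\pi\sigma}.\tag{17}$$

In particular,

$$\Lambda_0=e^{X+Y},\qquad\Lambda_1=e^{X+Y}\sqrt{1+4(X-Y)^2}.$$

The device and the analysis function enter the limit only through the integer $p$. The proof reduces (8) to the following problem, which can be solved exactly.

*Lemma 4:* Let $K:L_2(0,Y)\to L_2(0,X)$ have kernel $J_0(2\sqrt{xy})$. On $L_2(0,X)\oplus L_2(0,Y)$, put

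$$\mathcal G=\begin{pmatrix}I&K\\K^*&I\end{pmatrix},\qquad\mathbf h=\big(\phi_p,(-1)^{p+1}\phi_p\big).$$

Then $\mathcal G$ is boundedly invertible, and

$$\mu_p\big(\Lambda_p(X,Y)^2-1\big)=\langle\mathbf h,\mathcal G^{-1}\mathbf h\rangle\ge\int_0^{\max(X,Y)}\phi_p^2\,dx.\tag{18}$$

*Proof:* See Appendix III. □

*Proof of Theorem 1:* By Lemma 1 and dominated convergence,

$$\varepsilon_r(\infty,\infty)^2=\frac1{2\pi}\int_{-\pi}^{\pi}\Psi\,d\omega=|\delta|^2(\mu_p+o(1)).$$

By Section II, the minimum in (8) is the squared norm of the projection of $G_*$ onto the closed span of

$$\{(-1)^mu_m\}_{m>N}\ \cup\ \{(-1)^nu'_n\}_{n>M}.$$

Let $\mathcal G_r$ be the Gram operator of this system, and let $\mathbf h_r$ list its inner products with $G_*$. Whenever $\mathcal G_r$ is invertible, the minimum equals $\langle\mathbf h_r,\mathcal G_r^{-1}\mathbf h_r\rangle$.

In each of the two blocks, identify the $m$th coordinate vector with the normalized indicator of $(X_m,X_{m-1}]$ in $L_2(0,\infty)$. This interval has length $(e^a-1)X_m$. Extend $\mathcal G_r$ by the identity on the orthogonal complement of these step functions. Extend $\mathcal G$ to $L_2(0,\infty)^2$ in the same way. Neither extension changes the quadratic forms under consideration.

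By (14), the first component of $\mathbf h_r/\delta$ takes the value

$$\sqrt{\frac a{e^a-1}}\,\Big(\phi_p(X_m)+o(1)X_m^{\eta-1/2}\Big)$$

on the $m$th interval, and vanishes beyond $X_N$. The function $x^{\eta-1/2}$ is square integrable near zero. Using also (15), we conclude that $\mathbf h_r/\delta\to\mathbf h$ in norm.

In the same way, (16) shows that the off-diagonal block of $\mathcal G_r$ converges to $K$ in Hilbert–Schmidt norm. Hence $\mathcal G_r$ is invertible for large $r$, and $\mathcal G_r^{-1}\to\mathcal G^{-1}$ in operator norm. Therefore

$$\varepsilon_r(M,N)^2=|\delta|^2\big(\mu_p+\langle\mathbf h,\mathcal G^{-1}\mathbf h\rangle+o(1)\big),$$

and Lemma 4 completes the proof. □

*Corollary 2:* Assume (A1)–(A3). As $r\to\infty$, the ratio $\varepsilon_r(M,N)/\varepsilon_r(\infty,\infty)$ stays bounded if and only if $X_M+X_N$ does. It tends to one if and only if $X_M+X_N\to0$.

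Suppose that $p=0$, and fix $L>1$. The least look-ahead $N$ (with $M=\infty$) and the least window length $M+N+1$ for which the ratio is at most $L$ are, respectively,

$$\frac{2r}{\pi^2}\log\frac{\kappa r}{\log L}+o(r)\qquad\text{and}\qquad\frac{4r}{\pi^2}\log\frac{2\kappa r}{\log L}+o(r).$$

*Proof:* By (18), $\Lambda_p>1$ unless $X=Y=0$, and $\Lambda_p\to\infty$ as $\max(X,Y)\to\infty$. The error is nonincreasing in $M$ and $N$. If $X_M+X_N$ is unbounded, then comparison with larger windows shows that the ratio is unbounded. Otherwise, Theorem 1 applies along convergent subsequences. This proves the first two claims.

For $p=0$, every limit point of admissible windows satisfies $X+Y\le\log L$, and strict inequality is sufficient for large $r$. The formulas follow from (10), since $XY$ is largest when $X=Y$. □

## VI. Approximating the Coefficient Sequence

### A. A Lower Bound on the Look-Ahead

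*Theorem 2:* Assume (A1)–(A3). If $X_N\to X\in(0,\infty)$, then

$$\liminf_{r\to\infty}\frac{E_r(\infty,N)}{E_r(\infty,\infty)}\ge c_p\sqrt X\,\exp(e^{-2}X),$$

where $c_p>0$ depends only on $p$.

The proof exhibits a signal whose coefficients are already large when none of its nonzero samples has arrived.

*Proof:* Define $\mathbf x_m$ by $\mathbf X_m^F=u_mA/v$. These signals are orthonormal in the norm (1). The samples and coefficients of $\mathbf x_m$ are

$$c[n]=\frac1{2\pi}\int_{-\pi}^\pi\overline Qe^{i(n-m)\omega}d\omega,\qquad q[n]=\overline{h[m-n]}.$$

In particular, $c[n]=0$ for $n<m$.

Let $l=\lfloor1/a\rfloor$ and

$$\mathbf x=l^{-1/2}\sum_{m=N+1}^{N+l}(-1)^m\mathbf x_m.$$

This signal has norm one, and its samples vanish up to time $N$. Any method therefore returns the same $d[n]$, $n\le0$, for $\mathbf x$ and $-\mathbf x$. It follows that $E_r(\infty,N)^2\ge\sum_{n\le0}|q[n]|^2$, where $q$ now belongs to $\mathbf x$.

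For $-l<n\le0$ and $N<m\le N+l$, we have $e^{-2}X_N\le X_{m-n}\le X_N$. Since $\phi_p(x)\ge2^{-p}e^x$, (14) gives

$$|q[n]|\ge|\delta|\sqrt{al}\,\big(2^{-p}e^{-1}\sqrt X\exp(e^{-2}X)-o(1)\big).$$

Summing the squares over these $l$ values of $n$, we obtain

$$E_r(\infty,N)\ge\frac{|\beta|a^p}{\sqrt{2\pi}}\big(2^{-p}e^{-1}\sqrt X\exp(e^{-2}X)-o(1)\big).$$

By Proposition 1 and Lemma 1, $E_r(\infty,\infty)/(|\beta|a^p)$ converges to a positive number that depends only on $p$. □

### B. An Exactly Minimax FIR Filter

*Theorem 3:* Assume (A1)–(A3). There are constants $C_0$ and $r_0$, depending on $T,\mathbf s,\mathbf w$, such that

$$E_r(N,N)=E_r(\infty,\infty)\qquad\text{whenever }r\ge r_0\text{ and }N\ge\frac2{\pi^2}\,r\log r+C_0r.$$

This value is attained by a real, linear, time-invariant filter with $2N+1$ taps.

Condition (9) leaves no freedom at the maxima of $\Psi$. We therefore interpolate $G_*$ at those frequencies and approximate only the remainder.

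*Proof:* *Step 1: the available margin.* The function $\Psi^\flat$ is even. Let $\sigma_r\in[0,\pi/a]$ maximize it. The limit in (12) has a unique maximizer on $[0,\infty)$, with negative second derivative there. Indeed, its logarithm has negative second derivative on $(0,\infty)$, and also at zero if $p=0$.

By Lemma 1, $\sigma_r$ converges to this maximizer. Use the convergence of second derivatives near it, and uniform convergence together with the tail bound elsewhere. For large $r$, this gives

$$\max\Psi-\Psi^\flat(\sigma)\ge c\,a^{2p}\min\{1,(|\sigma|-\sigma_r)^2\},\qquad|\sigma|\le\pi/a.\tag{19}$$

*Step 2: interpolation.* Put

$$V(\omega)=\frac{\cos(a\sigma_r)+\cos\omega}{a^2},\qquad U(\omega)=\frac{1+e^{i\omega-a}}a.$$

The only zeros of $V^\flat$ in $\Omega_r$ are $\pm\sigma_r$, with a double zero if $\sigma_r=0$. Writing $V^\flat$ as a product of two sines shows that $|V^\flat(\sigma)|\le|\sigma^2-\sigma_r^2|/2$ for real $\sigma$. It also shows that $|V^\flat|\ge\eta^2/2$ on the upper and lower edges of $\Omega_r$. Since $\eta\le1/4$, both $|U^\flat(\sigma)|$ and $|U^\flat(-\sigma)|$ are comparable to $1+|\sigma|$ on $\Omega_r$.

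Choose $P_1(\omega)=b_0+b_1\sin(\omega)/a$ to agree with $F_0$ at the zeros of $V$, counting multiplicity. The numbers $b_0,b_1$ are bounded, by (11) and Cauchy's estimates. Hence $F=(F_0-P_1)/V$ is tame, and

$$G_*=P+a^p(P_1+VF).$$

*Step 3: approximation.* The weight $\tilde R=R|U|^4$ has spectral factor $QU^2$. Let $\tilde u_m,\tilde u'_n$ be the corresponding systems (2). Apply the bound of Lemma 3 to the tame functions

$$F(\omega)U(\omega)^2,\qquad F(-\omega)U(\omega)^2,\qquad\frac{U(\omega)^2}{U(-\omega)^2R(\omega)},$$

with $\nu=1,1,2$, respectively. If $X_N\le1$ and $m,n\ge N$, we get

$$|\langle\tilde u_m,F\rangle_{\tilde R}|+|\langle\tilde u'_m,F\rangle_{\tilde R}|\le CaX_m^\eta,\qquad|\langle\tilde u_m,\tilde u'_n\rangle_{\tilde R}|\le Ca(X_mX_n)^\eta.$$

The constants do not depend on $N$. Moreover, $\sum_{m\ge N}aX_m^\eta\le CX_N^\eta$.

Thus the Gram matrix of $\{\tilde u_m,\tilde u'_m\}_{m\ge N}$ differs from the identity by at most $CX_N^{2\eta}$ as an operator on $l_1$. If $X_N$ is below a sufficiently small constant, a Neumann series solves the normal equations. It gives coefficients with $\sum_m(|\alpha_m|+|\alpha'_m|)\le CX_N^\eta$ such that

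$$F_1=F-\sum_{m\ge N}(\alpha_m\tilde u_m+\alpha'_m\tilde u'_m)$$

is orthogonal to the whole system. By Section II, $F_1$ is a trigonometric polynomial of degree at most $N-1$. Since $|\tilde u_m|=|\tilde u'_m|=\tilde R^{-1/2}$, we also have the pointwise bound

$$|F-F_1|\,|U|^2\sqrt R\le CX_N^\eta.\tag{20}$$

*Step 4: the filter.* Let $G=P+a^p(P_1+VF_1)$. For large $r$, its degree is at most $N$. By (20), at $\omega=\pi+a\sigma$ with $|\sigma|\le\pi/a$,

$$|G-G_*|\sqrt R\le CX_N^\eta a^p\,\frac{|\sigma^2-\sigma_r^2|}{1+\sigma^2}\le C'X_N^\eta a^p\min\{1,\big||\sigma|-\sigma_r\big|\}.$$

We have $X_N\le\kappa e^{-\pi^2C_0/2}$. For sufficiently large $C_0$, comparison with (19) therefore gives (9). Replacing $G(\omega)$ by $\frac12\big(G(\omega)+\overline{G(-\omega)}\big)$ makes the taps real, and preserves (9) by convexity. □

*Corollary 3:* Assume (A1)–(A3), and fix $L\ge1$. As $r\to\infty$, the least look-ahead for which $E_r(\infty,N)\le LE_r(\infty,\infty)$ is $(2/\pi^2)\,r\log r+O(r)$. The least window length for which $E_r(M,N)\le LE_r(\infty,\infty)$ is $(4/\pi^2)\,r\log r+O(r)$.

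*Proof:* Theorem 3 gives both upper bounds. For the lower bound on $N$, choose $X$ in Theorem 2 so that the right-hand side exceeds $L$, and use monotonicity. Time reversal preserves the assumptions and gives the same bound on $M$. □

Accepting any fixed loss factor, in place of exact optimality, therefore saves only $O(r)$ samples.

## VII. Examples

In this section we return to the original time units, with $T<\pi$. The analysis function used in [1] is proportional to $e^{-t^2/2}\cos(4\pi t)$. Its Fourier transform is real and positive, so $p=0$ whenever $\mathbf S^F(\pi/T)$ is not real.

### A. ZOH Sampling

For averaging over $[nT,nT+\Delta]$, assumption (A2) holds when $0<\Delta<2T$. The phase of $\mathbf S^F(\pi/T)$ is $-\pi\Delta/(2T)$, which lies in $(-\pi,0)$. Thus $p=0$, and the limiting loss is $e^{X+Y}$ for every such aperture.

### B. RC Sampling

Here $\mathbf S^F(\omega)=1/(1-i\omega\tau_0)$, where $\tau_0>0$ is the time constant. This function has no real zeros and is not real at $\pi/T$. The limiting loss is again $e^{X+Y}$, for every $\tau_0$.

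### C. Ideal Sampling

For recovery of a point value $\mathbf x(t_0)$ with $t_0\notin T\mathbb Z$, we have $p=0$. The same holds for the Haar scaling coefficient on $[0,T]$. If instead $\mathbf w$ is even and $\mathbf W^F$ has nonzero slope at $\pi/T$, then $p=1$ and the limiting loss is $\Lambda_1$.

## VIII. Summary

Under (A1)–(A3), we have determined how far the minimax filter of [1] can be shortened at high Sobolev order. The threshold is $(2/\pi^2)\,r\log r$ samples on each side, with a transition of width proportional to $r$. For one coefficient, the loss in this transition has the explicit limit (17). For the coefficient sequence, an FIR filter attains the minimax error exactly within $O(r)$ samples of the threshold. The results are asymptotic: we have not given a convergence rate in Theorem 1, or numerical values for $C_0$ and $r_0$.

## Appendix I
## Proof of Lemma 1

By (A1), $A$ and $B$ are bounded and analytic in a strip around the real axis. Replacing $\overline{A(\omega)}$ by $A(-\omega)$ in (6) extends $R$ and $G_*$ to periodic meromorphic functions there.

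Put $\alpha(\omega)=A(\omega)A(-\omega)$, so that $\alpha(\pm\pi)=1$. Write $z=a\sigma=t+iy$ and $\omega_\pm=z\pm\pi$. Periodic functions are evaluated at $\pi+z$. Choose $P$ as a polynomial in $e^{iz}-1$ such that $P(\pi+z)=f(\omega_-)+O(z^{p+1})$.

*Estimates on the weight.* Let $T_1=(T+\pi)/2$. Summing the geometric series in (1) shows that $|v(\omega)|$ is comparable to $(|\omega|/\pi)^{2r}$ for complex $|\omega|\ge T_1$, uniformly in $r$. For $|\omega|\le T_1$ we have $|v(\omega)|\le v(T_1)$. The same summation gives $v(\omega_\pm)\to e^{\pm\pi\sigma}$, locally uniformly in $\sigma$.

We prove the bounds on $\Omega_r$ for $0\le t\le\pi$. For negative $t$, the roles of $\omega_+$ and $\omega_-$ are exchanged.

Fix a small $\eta_0$. For $\eta\le\eta_0$ and large $r$, all aliases $z+(2k+1)\pi$ lie in the strip, and $|\alpha(\omega_-)|\ge c$ by (A2). Also, $|\omega_-|^2\le\pi^2+a^2$ and $|\omega_+|\ge\pi+t$. Hence

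$$|v(\omega_-)|\le C,\qquad1/|v(\omega_+)|\le Ce^{-crt}.$$

The other aliases have real parts of modulus at least $2\pi$, and the sum of $1/|v|$ over them is $O(4^{-r})$. These constants do not depend on $\eta\le\eta_0$.

Let $\lambda=v(\omega_-)/v(\omega_+)$ and $D_1(z)=B(\omega_+)-f(\omega_-)A(\omega_+)$. Then

$$v(\omega_-)R=\alpha(\omega_-)+\alpha(\omega_+)\lambda+O(4^{-r}),\tag{21}$$

$$v(\omega_-)R\,\big(G_*-f(\omega_-)\big)=A(-\omega_+)D_1(z)\lambda+O(4^{-r}).\tag{22}$$

The function $D_1$ is bounded, and equals $A(\omega_+)D(z)$ near zero. Thus $|D_1(z)|\le C|z|^p$.

*Tameness.* Since $|\lambda|\le Ce^{-c\Re\sigma}$, there is a constant $C_1$, independent of $\eta$, such that (21) is bounded away from zero for $\Re\sigma\ge C_1$.

Now choose $\eta\le\eta_0$ with $\eta(1+C_1)\le1/4$. On the part of $\Omega$ where $0\le\Re\sigma\le C_1$, expression (21) converges uniformly to $1+e^{-2\pi\sigma}$, whose real part is at least one. Thus $|v(\omega_-)R|\ge c$ throughout.

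It follows that $|1/R|\le C$ and $|G_*-f(\omega_-)|\le C(|z|^p+4^{-r})$. Each of $f(\omega_\pm)-P$ is $O(|z|^p)$ on its own half of the region. Therefore $1/R$ and $F_0$ have no poles in the region, and $|F_0^\flat|\le C(1+|\sigma|)^p$. This proves tameness.

*Limits.* For bounded $\sigma$, (21) and (22) hold with either sign of $t$. Together with (5), they give (11).

Up to factors $\beta A(\mp\pi)$, the values of $a^{-p}(B-G_*A)$ at $\omega_-$ and $\omega_+$ then converge to

$$-\frac{\sigma^p}{1+e^{2\pi\sigma}}\qquad\text{and}\qquad\frac{\sigma^pe^{2\pi\sigma}}{1+e^{2\pi\sigma}}.$$

Their weights $1/v$ converge to $e^{\pi\sigma}$ and $e^{-\pi\sigma}$, and the other aliases contribute $O(4^{-r})$ to $\Psi$. This gives (12). Writing each squared modulus as $H(z)\overline{H(\bar z)}$ shows that the convergence holds in a complex neighborhood of every real compact set. Hence the derivatives converge as well.

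Finally, for real $t\in[0,\pi]$, use the value $G=f(\omega_-)$ in (7). This yields $\Psi(\pi+t)\le Ct^{2p}e^{-crt}+C4^{-r}$. Since $|\sigma|\le2r/\pi$, the tail bound follows. □

## Appendix II
## Proof of Lemma 2

Put $\xi=-i\sigma$ and $\zeta=a\xi$. Since $R(\pi+t)$ is even in $t$,

$$\log Q(\pi+i\zeta)=\frac\zeta\pi\int_0^\infty\frac{\log R(\pi+t)}{t^2+\zeta^2}\,dt,\qquad\Re\zeta>0.\tag{23}$$

Indeed, the real parts agree by Poisson's formula, and both sides are analytic and real for $\zeta>0$.

Let $\psi$ be the $2\pi$-periodic function given on $[-\pi,\pi]$ by

$$\psi(t)=\log\frac\pi{\max(\pi-|t|,T)},$$

and write $\log R(\pi+t)=2r\psi(t)+\rho_r(t)$.

With $\theta=\pi-|t|$, the product $v(\theta)R(\pi+t)$ lies between two positive constants, by Appendix I. Also, $v(\theta)=e^{-2r\psi(t)}b_r(\theta)/b_r(\pi)$, where

$$1\le b_r(\theta)=\sum_{k=0}^r\min(\theta/T,T/\theta)^{2k}\le\frac1{1-\min(\theta/T,T/\theta)^2}.$$

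Thus $|\rho_r|$ has a periodic majorant, independent of $r$, that is integrable over a period and bounded near zero. By (11), $\rho_r(a\tau)\to\log(1+e^{-2\pi\tau})$ for $\tau>0$.

For $t>0$, the function $\psi_1(t)=\pi\psi(t)-t\mathbf 1_{t\le1}$ is $O(\min(t^2,1))$. Substituting in (23) gives

$$\log Q^\flat(\sigma)=\xi\left[-\log\zeta+\tfrac12\log(1+\zeta^2)+\int_0^\infty\frac{\psi_1(t)\,dt}{t^2+\zeta^2}\right]+\frac\zeta\pi\int_0^\infty\frac{\rho_r(t)\,dt}{t^2+\zeta^2}.\tag{24}$$

For $\sigma\in\mathcal C\cap\Omega_r$, the point $\zeta$ is bounded and lies in a sector $|\arg\zeta|\le\pi/2-c$. There $|t^2+\zeta^2|\ge c(t^2+|\zeta|^2)$. Hence the bracket in (24) is $-\log\zeta+O(1)$, and the last term is $O(1)$. As $\kappa ra$ is constant, we obtain $\log Z_r=-\xi\log\xi+O(|\xi|)$, which proves the stated bound.

Now fix $\sigma$ with $\Im\sigma>0$. The bracket is $-\log\zeta+\gamma+o(1)$, where $\gamma=\int_0^\infty\psi_1(t)t^{-2}dt$. We use $\sum_k(t+2\pi k)^{-2}=1/(4\sin^2(t/2))$ and integrate by parts:

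$$\gamma=1+\lim_{\epsilon\downarrow0}\left[\log\epsilon+\int_\epsilon^{\pi-T}\frac{\pi\cot(t/2)}{2(\pi-t)}\,dt\right]=1+\log(\kappa ra).$$

The last equality follows from $\pi/(\pi-t)=1+t/(\pi-t)$ and (10).

In the last term of (24), the part outside a fixed small neighborhood of zero is $O(|\zeta|)$. In the remaining part, substitute $t=a\tau$ and use dominated convergence. The limit is

$$\frac\xi\pi\int_0^\infty\frac{\log(1+e^{-2\pi\tau})}{\tau^2+\xi^2}\,d\tau=\xi\log\xi-\xi+\tfrac12\log2\pi-\log\Gamma(\xi+\tfrac12).$$

This identity follows from the duplication formula and Binet's second formula [16, §12.32]. After integration by parts, the latter reads

$$\log\Gamma(\xi)=(\xi-\tfrac12)\log\xi-\xi+\tfrac12\log2\pi-\frac\xi\pi\int_0^\infty\frac{\log(1-e^{-2\pi\tau})}{\tau^2+\xi^2}\,d\tau.$$

Subtracting $\xi\log(\kappa r)$ from (24) now gives $\log Z_r\to\frac12\log2\pi-\log\Gamma(\xi+\frac12)$. □

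## Appendix III
## Proof of Lemma 4

The Laplace transform $\mathcal L$ identifies $L_2(0,\infty)$ with the Hardy space $H^2$ of the right half-plane, whose reproducing kernel is $1/(\zeta+\overline{\zeta'})$. The Hankel transform

$$(\mathcal H\varphi)(x)=\int_0^\infty J_0(2\sqrt{xy})\varphi(y)\,dy$$

satisfies $(\mathcal L\mathcal H\varphi)(\zeta)=\zeta^{-1}(\mathcal L\varphi)(1/\zeta)$, and is a unitary involution.

The operator $K$ is a compact compression of $\mathcal H$. If its norm were one, some nonzero function supported in $(0,Y)$ would have its transform supported in $(0,X)$. This is impossible, because that transform is entire. Hence $\|K\|<1$ and $\mathcal G$ is invertible.

It follows that $\mathcal U=L_2(0,X)+\mathcal HL_2(0,Y)$ is a closed direct sum. The number $\langle\mathbf h,\mathcal G^{-1}\mathbf h\rangle$ is the squared norm, on $\mathcal U$, of the functional

$$\ell(\varphi_1+\mathcal H\varphi_2)=\int_0^X\varphi_1\phi_p\,dx+(-1)^{p+1}\int_0^Y\varphi_2\phi_p\,dy.$$

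Restricting $\ell$ to either summand gives the inequality in (18).

The Laplace image of $\mathcal U^\perp$ is $e^{-X\zeta}H^2\cap e^{-Y/\zeta}H^2$. These two inner functions have no common factor, since their singular measures lie at $\infty$ and at $0$. By inner–outer factorization [17, Ch. II], the intersection is $\Theta H^2$, where $\Theta(\zeta)=e^{-X\zeta-Y/\zeta}$. The reproducing kernel $k$ of $\mathcal L\mathcal U$ therefore satisfies

$$(\zeta+\overline{\zeta'})\,k(\zeta,\zeta')=1-\Theta(\zeta)\overline{\Theta(\zeta')}.\tag{25}$$

Every member of $\mathcal L\mathcal U$ has the form

$$\int_0^X\varphi_1(x)e^{-x\zeta}dx+\frac1\zeta\int_0^Y\varphi_2(y)e^{-y/\zeta}dy.$$

Evaluation at any $\zeta\ne0$ is thus a bounded functional that depends analytically on $\zeta$. By analytic continuation, (25) holds for all nonzero $\zeta,\zeta'$.

For real $\tau$, put $\ell_\tau(\varphi)=e^{\tau/2}(\mathcal L\varphi)(-e^\tau)$. Explicitly,

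$$\ell_\tau(\varphi_1+\mathcal H\varphi_2)=\int_0^X\varphi_1(x)e^{\tau/2+xe^\tau}dx-\int_0^Y\varphi_2(y)e^{-\tau/2+ye^{-\tau}}dy.$$

Expanding in powers of $x$ and $y$ shows that $\ell=\partial_\tau^p\ell_\tau|_{\tau=0}$. With $\vartheta(\tau)=\exp(Xe^\tau+Ye^{-\tau})$, (25) gives

$$\langle\ell_\tau,\ell_{\tau'}\rangle=\frac{\vartheta(\tau)\vartheta(\tau')-1}{2\cosh((\tau-\tau')/2)}=\int_{\mathbb R}\big(\vartheta(\tau)\vartheta(\tau')-1\big)\frac{e^{i\sigma(\tau-\tau')}}{2\cosh\pi\sigma}\,d\sigma.$$

Differentiating $p$ times in each variable at zero yields $\|\ell\|^2=\mu_p\Lambda_p(X,Y)^2-\mu_p$. □

## References

[1] T. G. Dvorkind, H. Kirshner, Y. C. Eldar, and M. Porat, "Minimax approximation of representation coefficients from generalized samples," Technion, CCIT Report 582, Apr. 2006.

[2] M. Golomb and H. F. Weinberger, "Optimal approximation and error bounds," in *On Numerical Approximation*, R. E. Langer, Ed. Univ. of Wisconsin Press, 1959.

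[3] N. Wiener, *Extrapolation, Interpolation, and Smoothing of Stationary Time Series*. MIT Press, 1949.

[4] T. Michaeli, V. Pohl, and Y. C. Eldar, "U-invariant sampling: Extrapolation and causal interpolation from generalized samples," *IEEE Trans. Signal Processing*, vol. 59, no. 5, 2011.

[5] G. Meinsma and L. Mirkin, "$L^2$ sampled signal reconstruction with causality constraints," Parts I and II, *IEEE Trans. Signal Processing*, vol. 60, 2012.

[6] M. Nagahara and Y. Yamamoto, "$H^\infty$ optimal approximation for causal spline interpolation," *Signal Processing*, vol. 91, 2011.

[7] L. Mirkin and G. Meinsma, "When does the $H^\infty$ fixed-lag smoothing performance saturate for finite smoothing lag?" *IEEE Trans. Automatic Control*, vol. 49, 2004.

[8] M. L. Stein, "When does the screening effect hold?" *Ann. Statist.*, vol. 39, no. 6, pp. 2795–2819, 2011.

[9] O. Davydov and R. Schaback, "Optimal stencils in Sobolev spaces," arXiv:1611.04750.

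[10] W. Huang and H. Zhang, "Sharp rates for optimal recovery of bandlimited functions from localized oversampling," arXiv:2611.11461, 2026.

[11] K. G. Ivanov and V. Totik, "Fast decreasing polynomials," *Constr. Approx.*, vol. 6, 1990.

[12] A. Inoue and Y. Kasahara, "Explicit representation of finite predictor coefficients and its applications," *Ann. Statist.*, vol. 34, 2006.

[13] L. de Branges, "Self-reciprocal functions," *J. Math. Anal. Appl.*, vol. 9, 1964.

[14] J.-F. Burnol, "Scattering, determinants, hyperfunctions in relation to $\Gamma(1-s)/\Gamma(s)$," preprint, 2006.

[15] W. Arveson, "Interpolation problems in nest algebras," *J. Funct. Anal.*, vol. 20, 1975.

[16] E. T. Whittaker and G. N. Watson, *A Course of Modern Analysis*, 4th ed. Cambridge Univ. Press, 1927.

[17] J. B. Garnett, *Bounded Analytic Functions*. Academic Press, 1981.
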